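\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\lev}{lev}
\newcommand{\Dsep}{\mathfrak D_{\mathrm{sep}}}
\newcommand{\Dind}{\mathfrak D_{\mathrm{sep}}^{\mathrm{ind}}}

\title{BOOST by One Minimization: An Elementary Proof of\\
Block-Separable Power Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dubey and Huo showed that their procedure \textsc{BOOST} controls the strong
family-wise error rate (FWER) and has the largest average power among
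block-separable procedures. Their proof combines duality theory for optimal
multiple tests, Lyapunov's convexity theorem, and the Karush--Kuhn--Tucker (KKT)
theorem. We give a short, self-contained proof that uses none of these:
(i)~in the regular product model, two directional derivatives of one
finite-dimensional function give the optimal local rules, the optimal
allocation, and the equalized-marginal condition together;
(ii)~for all absolutely continuous block laws, interlacing two rules on thin
slabs shows that the value functions are concave; and
(iii)~for all concave value functions, a transfer between two blocks settles
the Bonferroni and \v{S}id\'ak allocations at once.
A separate perturbation argument shows that the optimum is attained for all
absolutely continuous laws.
\end{abstract}

\noindent\textit{Keywords:} multiple testing; strong family-wise error rate;
block-separable procedures; Neyman--Pearson lemma; budget allocation.

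\section{Introduction}

In many confirmatory studies the hypotheses arrive in groups, such as the
endpoints measured at one dose or the tissues examined for one gene. An analyst
can give each group a share of the significance level and test it on its own
data. For groups of three, \citet{DHa} identify the most powerful procedure of
this kind. It runs the optimal three-hypothesis test in every block, at levels
that equalize the blocks' marginal gains in power. By their \emph{main theorem}
we mean this result, their Corollary~3.12, together with the statements it rests
on (Theorems~3.3, 3.9, 3.10 and Lemma~3.6) and its \v{S}id\'ak version
(Theorem~3.11).

Three lines of earlier work bear on the proof.
\emph{(i)~Optimal tests under several constraints.} Following the generalized
Neyman--Pearson lemma \citep{DW}, \citet{RHPA} reduce optimal multiple testing
to an infinite linear program and prove integrality and strong duality.
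\citet{DH25,DHc} compute its multipliers. For a single family with a regular
alternative density, \citet[Theorems~1 and~3, Lemma~C.1]{DHc} show that ties are
negligible, that the dual is differentiable, and that its minimizers satisfy
complementary slackness.
\emph{(ii)~Elimination of randomization.} In atomless models, Lyapunov's theorem
replaces a randomized rule by an equivalent deterministic one \citep{DWW}.
\emph{(iii)~Allocation of an error budget.} Pricing a family of single tests by
one multiplier goes back to \citet{Spj}, and \citet[Theorem~4.3]{PHW} give the
corresponding condition for the \v{S}id\'ak budget.

The proof of \citet{DHa} uses each line in turn. It imports the local optimum
from (i), gets concavity of its value from (ii), and allocates the budget by the
KKT theorem \citep[Theorem~28.3]{Rock}. The revised version \citep{DHb}, as its
main text describes, keeps these layers and also uses purification of randomized
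rules to obtain symmetry and attainment.

\paragraph{Our contributions.}
The proof below needs nothing deeper than dominated convergence, Fubini's
theorem, and approximation by step functions.
\begin{itemize}[leftmargin=1.25em,itemsep=2pt]
\item \textbf{One minimization in place of three layers.}
We minimize a single function of all the blocks' multipliers. Raising one
multiplier in each block shows that the resulting rules respect the budget.
Shrinking all multipliers shows that they are optimal
(Theorem~\ref{thm:one}). The allocation comes out of the argument, and
concavity is not needed. The derivative formula is the one in \citet{DHc}; the
new step is to apply it to the joint problem.
\item \textbf{Concavity without Lyapunov's theorem.}
The constraints are inequalities and rejecting nothing is free, so an
approximate mixture of two rules is enough (Lemma~\ref{lem:concave}). The
mixture is the familiar chattering construction of control theory.
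\item \textbf{Allocation without the KKT theorem.}
The classical transfer argument known as Gibbs' lemma \citep{Danskin} covers
both budgets (Theorem~\ref{thm:alloc}).
\end{itemize}

The first step already proves the optimality of \textsc{BOOST} in the regular
product model with the Bonferroni budget. The other two supply the remaining
generality of the main theorem. The whole proof is Appendix~\ref{app:proofs}.
The May 2026 statement needs a correction at kinks and linear pieces of the value
functions, which the revised version also makes; see Remark~\ref{rem:kink}.

\section{Preliminaries and Problem Formulation}

\subsection{Testing model and decision rules}

There are $K=3B$ hypotheses in $B$ fixed blocks of three, and $\alpha\in(0,1)$.
A configuration $h\in\{0,1\}^K$ has $h_k=0$ when the $k$th null is true, and
$\mathbb P_h$ is the law of the data. The observation $Y_b$ of block $b$ is
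either its sorted triple of $p$-values, as in \citet{DHa}, or its labelled
triple, as in \citet{DHb}. Everything below holds under both conventions.

A \emph{local rule} $D$ maps $Y_b$ measurably to the set $S\subseteq\{1,2,3\}$
of ranks or labels to be rejected. Its power, errors and level are
\[
W_b(D)=\tfrac13\,\mathbb E_{(1,\dots,1)}|D(Y_b)|,\qquad
E_{b,h}(D)=\mathbb P_h(D\text{ rejects a true null}),\qquad
\lev(D)=\max_hE_{b,h}(D).
\]
The \emph{value function} of the block is
$\pi_b(a)=\sup\{W_b(D):\lev(D)\le a\}$. It is non-decreasing in $a\ge0$.

The block is \emph{absolutely continuous} if $Y_b$ has a Lebesgue density under
every $h$. It follows the \emph{product model} if its three $p$-values are
independent, uniform under the null, and have a non-increasing density $g_b$
under the alternative. Neither condition restricts dependence between blocks.

\subsection{Target problem}

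Put $\psi(a)=a$ for the Bonferroni budget and $\psi(a)=-\log(1-a)$ for the
\v{S}id\'ak budget. The admissible allocations are
\[
\mathcal A=\Bigl\{(a_1,\dots,a_B)\in[0,\alpha]^B:\
\textstyle\sum_b\psi(a_b)\le\psi(\alpha)\Bigr\}.
\]
A \emph{block-separable procedure} chooses $a\in\mathcal A$ and local rules with
$\lev(D_b)\le a_b$. The two budgets give the classes $\Dsep$ and $\Dind$, and
$\Dsep\subseteq\Dind$ because $\prod_b(1-a_b)\ge1-\sum_ba_b$. The aim is to
maximize $\Pi_K$, the expected fraction of hypotheses rejected when all nulls
are false.

\subsection{Integral form of a block}

\begin{definition}[Local problem]
A \emph{local problem} consists of a measure $\nu$, a finite set of actions $S$,
and non-negative integrable rewards $r_S(y)\in\mathbb R$ and costs
$c_S(y)\in\mathbb R^m$. One action, the \emph{null action}, has zero reward and
cost. A rule $D$ is a measurable choice of action, with
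\[
W(D)=\int r_{D(y)}(y)\,d\nu,\qquad E(D)=\int c_{D(y)}(y)\,d\nu,\qquad
\lev(D)=\max_jE_j(D).
\]
The value function $\pi$ is defined as above.
\end{definition}

Every block is a local problem. Let $\nu$ dominate the laws of $Y_b$, and take
Lebesgue measure if the block is absolutely continuous. Then $r_S$ is $|S|/3$
times the density of $Y_b$ under $(1,\dots,1)$, and $c_{S,h}$ is the density of
$A\mapsto\mathbb P_h(Y_b\in A,\ S\text{ contains a true null})$.

For $\mu\in[0,\infty)^m$, write $\|\mu\|=\sum_j\mu_j$ and call
$r_S-\mu\cdot c_S$ the \emph{score} of $S$. Let $D^\mu(y)$ be the action of
highest score, with ties broken in a fixed order, and put
\[
\Phi(\mu)=\int\max_S\,(r_S-\mu\cdot c_S)\,d\nu .
\]
This function is non-negative and Lipschitz. Integrating the score of any rule
gives
\begin{equation}\label{eq:weak}
W(D)\le\Phi(\mu)+\mu\cdot E(D),\qquad\text{with equality for }D=D^\mu.
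\end{equation}
In particular,
\begin{equation}\label{eq:bound}
\pi(a)\le\Phi(\mu)+a\|\mu\|\qquad(a\ge0).
\end{equation}
The problem is \emph{tie-free} if, for each $\mu$, the action of highest score
is unique $\nu$-almost everywhere.

\section{Main Result}

We first separate the blocks, then solve the regular case in one step, and
finally treat general block laws. Corollary~\ref{cor:main} is the main theorem.

\subsection{Strong-FWER validity and additivity of power}

The first statement is immediate, and we prove it as \citet{DHa} do.

\begin{theorem}[Validity and additivity]\label{thm:valid}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Fix $h$ and suppose $E_{b,h}(D_b)\le a_b\le1$ for all $b$. Then the FWER
under $h$ is at most $\sum_ba_b$. If the blocks are independent under $h$, it is
at most $1-\prod_b(1-a_b)$.
\item A block-separable procedure with allocation $a$ has
$\Pi_K=\frac1B\sum_bW_b(D_b)\le\frac1B\sum_b\pi_b(a_b)$, with equality when each
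$D_b$ attains $\pi_b(a_b)$. For either budget,
$\sup\Pi_K=\sup_{a\in\mathcal A}\frac1B\sum_b\pi_b(a_b)$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:valid} for the proof.

\subsection{Optimal rules and allocation from one minimization}

The next result is the core of the argument. The levels $a_b$ do not occur in
the function being minimized. They are read off from its minimizer.

\begin{theorem}[One minimization]\label{thm:one}
Given $B$ tie-free local problems and any $\alpha>0$, the function
\[
J(\mu_1,\dots,\mu_B)=\sum_b\Phi_b(\mu_b)+\alpha\max_b\|\mu_b\|,\qquad\mu_b\ge0,
\]
has a minimizer. For any minimizer, put $D_b=D^{\mu_b}$, $a_b=\lev(D_b)$ and
$\lambda=\max_b\|\mu_b\|$. Then:
\begin{enumerate}[label=(\alph*),nosep]
\item $\sum_ba_b\le\alpha$, with equality if $\lambda>0$;
\item $W_b(D_b)=\pi_b(a_b)$, and $\pi_b(a)\le\pi_b(a_b)+\lambda(a-a_b)$ for all
$b$ and all $a\ge0$;
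\item $\sum_bW_b(D_b)=\min J
=\max\{\sum_b\pi_b(a_b'):a_b'\ge0,\ \sum_ba_b'\le\alpha\}$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:one} for the proof. Part (b) is the equalized-marginal
condition: one slope $\lambda$ supports every value function at its allocated
level. The case $B=1$ gives the optimal local rule at any prescribed positive
level.

To apply the theorem to a product-model block with density $g$, sort
$u\in[0,1]^3$ and put $x_i=g(u_{(i)})$, so that $x_1\ge x_2\ge x_3$. The
\emph{reduced problem} has Lebesgue measure on the cube and actions
$k\in\{0,1,2,3\}$, with $r_k=kx_1x_2x_3/3$, $c_0=0$, and
\begin{equation}\label{eq:costs}
\begin{aligned}
c_1&=\tfrac13\,(3,\ x_2+x_3,\ x_2x_3),\\
c_2&=\tfrac13\,(3,\ x_1+x_2+x_3,\ x_2x_3+x_1x_3),\\
c_3&=\tfrac13\,(3,\ x_1+x_2+x_3,\ x_2x_3+x_1x_3+x_1x_2).
\end{aligned}
\end{equation}
Action $k$ stands for rejecting the $k$ smallest $p$-values. Its score is
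$\frac16\sum_{i\le k}R_i(\mu,u)$ in the notation of \citet{DHa}. Thus $D^\mu$ is
the three-hypothesis rule used by \textsc{BOOST}, and $\Phi(\mu)+a\|\mu\|$ is its
dual objective at level $a$.

\begin{lemma}[The product model]\label{lem:product}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item For any local rule $D$, the reduced rule $|D|$ has the same power and no
larger level. A reduced rule that depends only on the order statistics defines a
local rule with the same power and level.
\item If $g$ is strictly decreasing on $(0,1)$, the reduced problem is tie-free
and has the same value function as the block.
\end{enumerate}
\end{lemma}

See Appendix~\ref{pf:product} for the proof. The lower Lipschitz assumption of
\citet{DHa} makes $g$ strictly decreasing. Their upper and lower bounds on $g$
are not needed. In this model, Theorems~\ref{thm:valid} and~\ref{thm:one} and
Lemma~\ref{lem:product} already show that \textsc{BOOST} is valid and optimal in
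$\Dsep$.

\subsection{Power-optimal allocation for general block laws}

For general laws the main theorem asserts concavity and identifies the supremum
of the power. Neither claim requires an optimal rule to exist.

\begin{lemma}[Continuity and concavity]\label{lem:concave}
Every $\pi_b$ is continuous at $0$. If the block is absolutely continuous, then
$\pi_b$ is concave.
\end{lemma}

See Appendix~\ref{pf:concave} for the proof. Below, $\partial_\pm$ denotes
one-sided derivatives, with $\partial_-\pi_b(0)=\infty$. The factor $1/\psi'(a)$
equals $1$ for Bonferroni and $1-a$ for \v{S}id\'ak.

\begin{theorem}[Equalized marginals for both budgets]\label{thm:alloc}
Suppose each $\pi_b$ is concave on $[0,1)$.
\begin{enumerate}[label=(\alph*),nosep]
\item The sum $\sum_b\pi_b(a_b)$ has a maximizer on $\mathcal A$ that exhausts
the budget.
\item An allocation $a\in\mathcal A$ is a maximizer if and only if there is
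$\lambda\in[0,\infty)$, equal to $0$ unless the budget is exhausted, such that
\begin{equation}\label{eq:kkt}
\frac{\partial_+\pi_b(a_b)}{\psi'(a_b)}\le\lambda\le
\frac{\partial_-\pi_b(a_b)}{\psi'(a_b)}\qquad\text{for all }b.
\end{equation}
\item If all $\pi_b$ coincide, the uniform split
$a_b=\psi^{-1}(\psi(\alpha)/B)$ is a maximizer.
\item Let $\bar\lambda=\min\{B/\psi(\alpha),\,\max_b\partial_+\pi_b(0)\}$.
Bisection on $[0,\bar\lambda]$ locates a multiplier $\lambda$ to precision
$\varepsilon<\bar\lambda$ in $\lceil\log_2(\bar\lambda/\varepsilon)\rceil$
rounds, each with one scalar query per block.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:alloc} for the proof. The pieces now combine.

\begin{corollary}[Main theorem of \citealp{DHa}]\label{cor:main}
Every procedure in $\Dsep$ controls the strong FWER at level $\alpha$. So does
every procedure in $\Dind$ if the blocks are independent. For either class, the
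following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item If the $\pi_b$ are concave, in particular if the blocks are absolutely
continuous, then
\[
\sup\Pi_K=\frac1B\sum_b\pi_b(a_b^*),
\]
where $a^*$ is any maximizer in Theorem~\ref{thm:alloc}. If all $\pi_b$ equal
$\pi$, this value is $\pi(\alpha/B)$ for $\Dsep$ and
$\pi(1-(1-\alpha)^{1/B})$ for $\Dind$. The second is strictly larger if $B>1$
and $\pi$ is strictly increasing between the two levels.
\item In the product model with strictly decreasing $g_b$, \textsc{BOOST}
attains the supremum. A block with $a_b^*>0$ uses $D^{\mu_b}$, for any minimizer
$\mu_b$ of the reduced dual $\Phi_b(\mu)+a_b^*\|\mu\|$, and such a minimizer
exists. A block with $a_b^*=0$ rejects nothing. Moreover, each $\pi_b$ is
strictly concave and strictly increasing on $[0,1)$, so $a^*$ is unique.
\end{enumerate}
\end{corollary}

See Appendix~\ref{pf:main} for the proof. Once the multipliers are known, each
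block compares four scores, so evaluation takes $O(K)$ operations.

\begin{remark}[The correction]\label{rem:kink}
\citet{DHa} write \eqref{eq:kkt} as an equality of right derivatives across the
active blocks. They also assert that identical blocks force the uniform split,
and that the \v{S}id\'ak budget always binds. Under concavity alone these
assertions are false, as Appendix~\ref{app:example} shows. Condition
\eqref{eq:kkt} is the form adopted in \citet[Theorems~3.7--3.8]{DHb}, and it is
the original equality wherever $\pi_b$ is differentiable. The other two
assertions do hold in the setting of Corollary~\ref{cor:main}(b).
\end{remark}

\section{Discussion and Outlook}

In the regular model, the optimality of \textsc{BOOST} is a Neyman--Pearson
argument with one penalty, $\alpha\max_b\|\mu_b\|$, shared by all blocks. The
local tests and the allocation need no separate theories. No step of the proof
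uses a randomized rule, so nothing has to be purified. The direct comparison in
Lemma~\ref{lem:product} also replaces the ordering theorem of \citet{RHPA}.

\paragraph{Limitations.}
As in \citet{DHa}, optimality is relative to the block-separable class and
refers to exact multipliers. We make no claim about the output of a numerical
solver stopped at a finite tolerance.

\paragraph{Extensions.}
Appendix~\ref{app:ties} proves attainment for all absolutely continuous blocks.
This covers product models in which $g_b$ has flat pieces, as treated in
\citet{DHb}. Appendix~\ref{app:plugin} recalls the short derivation of the
plug-in guarantees. In Appendix~\ref{app:proofs}, only Lemma~\ref{lem:product}
and its application depend on the block size, and unequal block weights can be
absorbed into the rewards.

\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}

\bigskip
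\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs of the main-text results}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{pf:valid}

A false rejection occurs exactly when some block makes one. The union bound gives
the first claim of (a). For independent blocks, the probability that none errs
is at least $\prod_b(1-a_b)$. The identity in (b) is linearity of expectation.
The rest follows because each $D_b$ can be chosen separately, with power as
close to $\pi_b(a_b)$ as we like. \qed

\subsection{Proof of Theorem~\ref{thm:one}}\label{pf:one}

The function $J$ is continuous and at least $\alpha\max_b\|\mu_b\|$, so it has a
minimizer. At almost every $y$, the best action for $\mu_b$ is unique and
therefore stays best under a small change of $\mu_b$. Dominated convergence,
with bound $\max_S|d\cdot c_S|$, gives
\[
\frac{d}{dt}\Big|_{t=0+}\Phi_b(\mu_b+td)=-\,d\cdot E_b(D_b)
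\]
for every direction $d$ that initially keeps $\mu_b+td\ge0$. We use two
directions. Along each, the derivative of $J$ is non-negative.

\emph{Raise.} In every block, add $t$ to one coordinate of $\mu_b$ at which
$E_b(D_b)$ takes its largest value $a_b$. This raises $\max_b\|\mu_b\|$ by $t$,
so $\alpha-\sum_ba_b\ge0$.

\emph{Shrink.} Multiply every $\mu_b$ by $1-t$. This gives
$\sum_b\mu_b\cdot E_b(D_b)-\alpha\lambda\ge0$.

Since $\mu_b\cdot E_b(D_b)\le\lambda a_b$ for each $b$, we obtain
\[
\alpha\lambda\le\sum_b\mu_b\cdot E_b(D_b)\le\lambda\sum_ba_b\le\alpha\lambda .
\]
Equality holds throughout, and hence term by term. This proves (a), and
\eqref{eq:weak} becomes $W_b(D_b)=\Phi_b(\mu_b)+\lambda a_b$. Summing gives
$\sum_bW_b(D_b)=\min J$. By \eqref{eq:bound},
\[
\pi_b(a)\le\Phi_b(\mu_b)+\lambda a=W_b(D_b)+\lambda(a-a_b)\qquad(a\ge0).
\]
Taking $a=a_b$ shows that $W_b(D_b)=\pi_b(a_b)$, and (b) follows. Taking
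$a=a_b'$ and summing over $b$ gives (c). \qed

\subsection{Proof of Lemma~\ref{lem:product}}\label{pf:product}

(a) Suppose a rule rejects the set $S$ of ranks at the point $u$. Average its
error over the block configurations with $0$, $1$ and $2$ alternatives. The
three integrands at $u$ are
\[
\mathbf 1\{S\ne\emptyset\},\qquad
\tfrac13\sum_{i:\,S\not\subseteq\{i\}}x_i,\qquad
\tfrac13\sum_{i\in S}\ \prod_{j\ne i}x_j .
\]
Because $x_1\ge x_2\ge x_3\ge0$, the set $\{1,\dots,k\}$ minimizes all three
among sets of size $k$, and the minima form $c_k$. An average of errors is at
most the level, and power depends only on $|S|$. This proves the first claim.

Conversely, if $k$ depends only on the order statistics, then rejecting the $k$
smallest $p$-values treats the labels symmetrically almost everywhere. Each of
its errors therefore equals the corresponding average.

(b) The scores of $k\ne k'$ differ by a polynomial in $x_1,x_2,x_3$. It is
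non-zero, because the costs have degree at most two and so the coefficient of
$x_1x_2x_3$ is $(k-k')/3$. Under Lebesgue measure the variables $g(u_i)$ are
independent and atomless. By Fubini's theorem and induction on the number of
variables, a non-zero polynomial in them vanishes only on a null set. Applying
this to each of the six orderings shows that the problem is tie-free.

For $a>0$, Theorem~\ref{thm:one} with $B=1$ and $\alpha=a$ shows that the
reduced value is attained by some $D^\mu$. This rule depends only on the order
statistics, so the two values agree by (a). For $a=0$, the constraint at the
complete null forbids rejections almost everywhere, and both values are $0$.
\qed

\subsection{Proof of Lemma~\ref{lem:concave}}\label{pf:concave}

Drop the index $b$. By \eqref{eq:bound}, $\pi(0+)\le\Phi(M,\dots,M)$ for every
$M>0$. As $M\to\infty$, dominated convergence shows that the right side tends to
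$\int\max\{r_S(y):c_S(y)=0\}\,d\nu$. This is the power of a rule of level $0$,
so $\pi(0+)=\pi(0)$.

Now let $\nu$ be Lebesgue measure, and write $\{\cdot\}$ for the fractional
part. For an interval $I\subseteq[0,1)$ and $f\in L^1([0,1]^3)$,
\begin{equation}\label{eq:slabs}
\int_{\{ny_1\}\in I}f\,dy\longrightarrow|I|\int f\,dy\qquad(n\to\infty).
\end{equation}
Indeed, this is clear for indicators of boxes, their span is dense, and both
sides are bounded by $\|f\|_1$.

Take rules $D,D'$ of levels at most $a\ne a'$, and $t,\theta\in(0,1)$. Put
$\bar a=ta+(1-t)a'>0$. Let $D_n$ follow $D$ where $\{ny_1\}<\theta t$, follow
$D'$ where $\theta t\le\{ny_1\}<\theta$, and reject nothing elsewhere. By
\eqref{eq:slabs}, each of the finitely many errors of $D_n$ tends to a limit of
at most $\theta\bar a<\bar a$. So $\lev(D_n)\le\bar a$ for large $n$, and
\[
\pi(\bar a)\ge\lim_nW(D_n)=\theta\bigl(tW(D)+(1-t)W(D')\bigr).
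\]
Let $\theta\to1$ and take the supremum over $D$ and $D'$. \qed

\subsection{Proof of Theorem~\ref{thm:alloc}}\label{pf:alloc}

Put $t_b=\psi(a_b)$, $T=\psi(\alpha)$ and $v_b=\pi_b\circ\psi^{-1}$. Since
$\psi^{-1}$ is concave and increasing, $v_b$ is concave and non-decreasing. It is
continuous at $0$ by Lemma~\ref{lem:concave} and on $(0,T]$ by concavity. We
must maximize $\sum_bv_b(t_b)$ over $t_b\ge0$ with $\sum_bt_b\le T$, and
\eqref{eq:kkt} reads $\partial_+v_b(t_b)\le\lambda\le\partial_-v_b(t_b)$.
Compactness and monotonicity give (a), and Jensen's inequality gives (c).

(b) Let $t$ be a maximizer. Let $\lambda$ be the largest of the right derivatives
$\partial_+v_b(t_b)$, attained in block $p$. Suppose
$\partial_-v_q(t_q)<\lambda$ for some $q$. Then $t_q>0$, and $q\ne p$ by
concavity. Moving a little budget from $q$ to $p$ would increase the sum, which
is impossible. So \eqref{eq:kkt} holds. If $\sum_bt_b<T$, then $\lambda=0$,
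since otherwise we could increase $t_p$. If $\sum_bt_b=T$, then some $t_q$ is
positive and $\lambda\le\partial_-v_q(t_q)<\infty$.

Conversely, \eqref{eq:kkt} implies $v_b(s_b)\le v_b(t_b)+\lambda(s_b-t_b)$ for
every feasible $s$. Sum over $b$ and use
$\lambda\sum_bs_b\le\lambda T=\lambda\sum_bt_b$.

(d) Let $t^*$ be a maximizer that exhausts the budget, and let $\lambda^*$ be the
multiplier constructed in (b). Then $\lambda^*\le\max_b\partial_+\pi_b(0)$. Also,
some $t_q^*\ge T/B$, and $\lambda^*t_q^*\le v_q(t_q^*)-v_q(0)\le1$. So
$\lambda^*\le\bar\lambda$.

A query at $\lambda$ returns a maximizer $t_b(\lambda)$ of $v_b(s)-\lambda s$ on
$[0,T]$. The point $t_b^*$ is such a maximizer for $\lambda^*$. Adding the two
maximality inequalities and summing over $b$ gives
\[
(\lambda-\lambda^*)\Bigl(\sum_bt_b(\lambda)-T\Bigr)\le0 .
\]
If the second factor is non-zero, its sign tells which half of the interval to
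keep. If it is zero, then $t(\lambda)$ is optimal, by the summation in the
converse part of (b). For the same reason, any maximizers at $\lambda^*$ with sum
$T$ form an optimal allocation. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{pf:main}

Validity is Theorem~\ref{thm:valid}(a). Part (a) follows from
Theorem~\ref{thm:valid}(b), Lemma~\ref{lem:concave} and
Theorem~\ref{thm:alloc}, together with $(1-\alpha/B)^B>1-\alpha$ for $B>1$.
Attainment in (b) follows from Lemma~\ref{lem:product} and the case $B=1$ of
Theorem~\ref{thm:one}, applied to each block with $a_b^*>0$.

For strictness, let $\mu$ minimize the reduced dual at level $a\in(0,1)$. The
rule $D^0$ rejects everything almost everywhere and has level $1$, so
$\mu\ne0$. Theorem~\ref{thm:one}(a) then gives $\lev(D^\mu)=a$. Hence $\mu$
cannot be a minimizer at a different level $a'\in(0,1)$, and
\[
\pi_b(a')<\Phi_b(\mu)+a'\|\mu\|=\pi_b(a)+\|\mu\|(a'-a).
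\]
Thus the concave function $\pi_b$ is affine on no subinterval of $[0,1)$. It is
therefore strictly concave there and, being non-decreasing, strictly increasing.
Each $v_b$ is then strictly concave on $[0,T]$, so the maximizer is unique. \qed

\section{Counterexample and extensions}

Nothing in this appendix is used in the proof above.

\subsection{Why the correction is needed}\label{app:example}

In the product model with $g=c\,\mathbf 1_{[0,1/c]}$ and $c\ge1$, the value
function is $\pi(a)=\min\{ca,1\}$. For the upper bound, note that $g\le c$. The
probability of rejecting hypothesis $i$ when all nulls are false is therefore at
most $c$ times that probability when $i$ is the only true null, and so at most
$ca$. For the lower bound, reject all three hypotheses on $[0,s]^3$, where
$(cs)^3=\min\{ca,1\}$. This rule has power $(cs)^3$ and level $c^2s^3\le a$.

Take $B=2$ and $\alpha=0.05$. With $c=100$ in one block and $c=2$ in the other,
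the unique Bonferroni optimum is $(0.01,0.04)$. Its right derivatives are $0$ and
$2$, which are unequal. With $c=2$ in both blocks, every split of the whole
Bonferroni budget is optimal. With $c=100$ in both, $(0.01,0.01)$ is optimal and
exhausts neither budget.

\subsection{Attainment in the presence of ties}\label{app:ties}

The following conclusion is also a consequence of \citet{DWW}. We derive it
from Theorem~\ref{thm:one} by perturbing the ties away. The limiting step is in
the spirit of the lexicographic method of \citet{Olech} and the compactness of
half-space indicators in \citet{KKV}. A different genericity argument for
Lyapunov's theorem appears in \citet{MN}.

\begin{prop}\label{prop:ties}
In a local problem with Lebesgue measure on a measurable subset of $[0,1]^3$,
the value $\pi(a)$ is attained for every $a\ge0$. If the rewards and costs
depend only on the order statistics, the optimal rule can be chosen to do so too.
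\end{prop}

\begin{proof}
\emph{Perturbation.} List the rewards and cost coordinates of the non-null
actions as $f_1,\dots,f_N$. Put $w(y)=\min_iy_i$ and replace each $f_i$ by
$f_i+\varepsilon w^i$. Call $\varepsilon>0$ \emph{bad} if some combination
$\sum_i\gamma_i(f_i+\varepsilon w^i)$ with $\gamma\ne0$ vanishes on a set
$Z_\varepsilon$ of positive measure. Otherwise the perturbed problem is tie-free,
since the difference of two scores is such a combination.

Suppose the sets $Z_\varepsilon$ for $N+1$ distinct bad values meet in a set $Z$
of positive measure. Define $N\times N$ matrices by $A_{ki}=\int_Zw^kf_i$ and
$G_{ki}=\int_Zw^{k+i}$. Then $\det(A+\varepsilon G)$ vanishes at all $N+1$
values. But $G$ is positive definite, so this polynomial has degree $N$, a
contradiction. Hence any finitely many of the $Z_\varepsilon$ have measures
summing to at most $N$, and only countably many $\varepsilon$ are bad.

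Choose $\varepsilon_n\downarrow0$, none of them bad. The perturbation raises
power and each error by an amount between $0$ and $\varepsilon_n$. Apply
Theorem~\ref{thm:one} with $B=1$ to the perturbed problem at level
$a+\varepsilon_n$. It gives a highest-score rule $D_n$ which, in the original
problem, satisfies
\begin{equation}\label{eq:approx}
W(D_n)\ge\pi(a)-\varepsilon_n,\qquad\lev(D_n)\le a+\varepsilon_n .
\end{equation}

\emph{Limit.} Any sequence of linear functionals $\theta_n$ on a
finite-dimensional space has a subsequence along which the sign of
$\theta_n(z)$ is eventually constant for every $z$. This is clear if infinitely
many $\theta_n$ are zero. Otherwise normalize them and pass to a subsequence
converging to some $\theta\ne0$. This settles every $z\notin\ker\theta$, and
induction on the dimension settles $\ker\theta$.

The action $D_n(y)$ is determined by the signs of the pairwise score
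differences. These are finitely many linear functionals of the vector
$(f_1,\dots,f_N,w,\dots,w^N)(y)$. So, along a subsequence, $D_n(y)$ is eventually
equal to some $D(y)$ at every $y$. Dominated convergence in \eqref{eq:approx}
gives $W(D)\ge\pi(a)$ and $\lev(D)\le a$. The last claim holds because $w$ is
symmetric.
\end{proof}

The supremum in Corollary~\ref{cor:main}(a) is therefore attained whenever the
blocks are absolutely continuous. In the product model, apply the proposition to
the reduced problem and use Lemma~\ref{lem:product}(a). For every non-increasing
$g$, this gives a symmetric optimal rule that rejects the smallest $p$-values.

\subsection{Plug-in guarantees}\label{app:plugin}

For completeness we recall the total-variation argument of
\citet[Theorems~3.10--3.11]{DHb}. Let $B_{\mathcal T}$ testing blocks follow the
product model with density $g$, and let the density $\widehat g$ be independent
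of them. Suppose $\sum_ba_b\le\alpha$, and each block uses a rule that attains
the value $\pi^{\widehat g}(a_b)$ computed under $\widehat g$. Put
$\delta=\|g-\widehat g\|_1\le\|g-\widehat g\|_\infty$ and condition on
$\widehat g$.

Replacing one factor $\widehat g$ by $g$ changes the expectation of a
$[0,1]$-valued function by at most $\delta/2$. An error involves at most two
such factors, and the power involves three. Theorem~\ref{thm:valid}(a) and
averaging over $\widehat g$ give
\[
\mathrm{FWER}\le\alpha+B_{\mathcal T}\,\mathbb E\delta,\qquad
\mathbb E\,W_b(D_b)\ge\mathbb E\,\pi^{\widehat g}(a_b)-\tfrac32\,\mathbb E\delta .
\]
These imply Theorems~3.4 and~3.5 of \citet{DHa}, whose constants are $2M$ and
$3M^2$ with $M=\max\{\|g\|_\infty,\|\widehat g\|_\infty\}\ge1$.

\end{document}
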